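# A short proof, with a correction, of the constant-time neighbor distance theorem for the allelic test

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The neighbor distance of a SNP counts the participants whose genotypes must change for its allelic test statistic to reach or cross a threshold $\omega$. Simmons and Berger (2016) gave an algorithm for this distance and stated that it is exact and takes constant time when $\omega\ge 2N/(2N-1)$, where $N$ is the study size. It solves a relaxed problem and then searches for integer solutions at up to six cost levels.

**Results:** We give a short, self-contained proof in which two rectangles replace that search. The distance is either the rounded-up relaxed optimum or one more, and eight evaluations of a quadratic decide which. This proves the published algorithm correct for $\omega\ge2$, with its constraint read after clearing denominators. Below 2 the statement can fail because of a parity term in the algorithm. With that term deleted, the proof covers every $\omega\ge1$, which includes the whole published range.

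## 1 Introduction

One way to select SNPs privately in a genome-wide association study (GWAS) is to score each SNP by how much of the data would have to change to reverse its significance. The privacy analysis uses the fact that one participant can move this distance by at most one. An approximation need not share that property, so it matters that the distance is computed exactly.

For the allelic test, the task is an integer program with one quadratic constraint. Its continuous relaxation is easy, and the difficulty lies in returning to integers. We show that this step also becomes easy if one rounds the *numbers of changed cases and controls*. For fixed values of these two numbers, the reachable allele counts fill a rectangle, and convexity leaves only two rectangles to examine.

### 1.1 Previous work

Johnson and Shmatikov (2013) introduced the distance score to private GWAS. Yu *et al.* (2014) approximated it greedily, and Yu and Ji (2014) treated the setting where the controls are public. The closest work is Theorem 2 of Simmons and Berger (2016), which allows changes in both cohorts.

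The algorithm studied here is due to Simmons and Berger, as are its relaxation, its candidate points and the idea of using convexity. Our Lemma 1 reproves their relaxation step, and we claim no novelty for it. The greedy count in Lemma 2 is also a familiar idea: compare Yu and Ji (2014) and the intervals of reachable values in Simmons *et al.* (2016). No result from these papers is assumed below.

The only earlier proof we know of is the one Simmons and Berger defer to their Supplementary Materials. We were unable to consult that supplement, so our comparisons are with the argument as outlined in their Section 3.5.

## 2 Our contributions

The published approach needs a rounding bound that confines the answer to six values, together with a routine that decides whether a feasible integer point has a prescribed cost. We replace both with one observation: for a significant SNP, the workable ways to split a budget between cases and controls form an interval. It therefore suffices to round one known split down and up. The threshold hypothesis enters through a single short estimate.

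The proof also strengthens the result. Two values suffice in place of six, and once the parity term is deleted, the hypothesis on the threshold weakens to $\omega\ge1$.

We do not prove the published statement verbatim for $\omega<2$, because it is false there (Section 4.5). Failure requires a significant SNP and a cohort with no heterozygotes. Since $\omega=2$ corresponds to a *P*-value of about 0.16, customary thresholds are unaffected.

## 3 Methods

### 3.1 Allelic test statistic

Fix a SNP. Let $r_k$ and $s_k$ count the cases and controls carrying $k$ minor alleles, for $k=0,1,2$. There are $R=r_0+r_1+r_2\ge1$ cases and $S=s_0+s_1+s_2\ge1$ controls, and $N=R+S$. The major allele counts form a lattice point

$$p_0=(x_0,y_0)=(2r_0+r_1,\ 2s_0+s_1)$$

of the box $B=[0,2R]\times[0,2S]$. Writing $n=x+y$, the allelic statistic is

$$Y(x,y)=\frac{2N(Sx-Ry)^2}{RS\,n(2N-n)}.$$

For a threshold $\omega>0$, put

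$$q(x,y)=2N(Sx-Ry)^2-\omega RS\,n(2N-n).$$

Then $q$ has the sign of $Y-\omega$ wherever $Y$ is defined in $B$. The quadratic part of $q$ is $2N(Sx-Ry)^2+\omega RS(x+y)^2$, which is positive definite, and $q(R,S)<0$. Thus $q$ is convex and $E=\{q\le0\}$ is a filled ellipse with boundary $C=\{q=0\}$. The ellipse contains the *diagonal* of $B$, the segment from $(0,0)$ to $(2R,2S)$.

### 3.2 Neighbor distance

The *feasible set* is

$$F=\{p\in B:\ q(p_0)\,q(p)\le0\}.$$

**Definition 1.** The neighbor distance $d$ is the least number of individuals whose genotypes must be changed, with $R$ and $S$ fixed, to move $p_0$ into $F$.

This is the optimization problem of Simmons and Berger (2016, Section 3.5) with the denominator of $Y$ cleared. As in that problem, reaching the threshold exactly is enough. The two ends of the diagonal, where $Y$ is $0/0$, count as feasible, as they do in the published algorithm. Section 4.6 treats the alternative of setting $Y=0$ there.

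### 3.3 Quick neighbor distance

The relaxed cost is $g(x,y)=g_1(x)+g_2(y)$, where

$$g_1(x)=\max\{\tfrac12|x-x_0|,\ x_0-x-r_0,\ x-x_0-r_2\},$$

$$g_2(y)=\max\{\tfrac12|y-y_0|,\ y_0-y-s_0,\ y-y_0-s_2\}.$$

These are the published piecewise linear functions, written as maxima to display their convexity. The slopes of $g_1$ are $\pm\frac12$ and $\pm1$, with breaks at $r_1$, $x_0$ and $2R-r_1$, and similarly for $g_2$.

We consider two choices of integer costs $\beta_1,\beta_2$.

- The *plain costs* are $\beta_1=\lceil g_1\rceil$ and $\beta_2=\lceil g_2\rceil$.
- The *published costs* include a parity term. They add 1 to $\lceil g_1(x)\rceil$ when $r_1=0$ and $x$ is odd, and add 1 to $\lceil g_2(y)\rceil$ when $s_1=0$ and $y$ is odd.

**Algorithm 1** (Algorithm 3 of Simmons and Berger, 2016, in our notation).

1. Let $P$ consist of the points of $C\cap B$ at which $C$ has slope $\frac12$, $1$ or $2$.
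2. Let $Q$ consist of the points of $C\cap B$ with $x\in\{0,r_1,x_0,2R-r_1,2R\}$ or $y\in\{0,s_1,y_0,2S-s_1,2S\}$.
3. Choose $p^*=(x^*,y^*)$ minimizing $g$ on $P\cup Q$, and set $\hat g=\lceil g(p^*)\rceil$.
4. If $q(p_0)<0$, return $\hat g$.
5. Otherwise, return the first $\delta\in\{\hat g,\dots,\hat g+5\}$ for which some lattice point of $F$ has $\beta_1(x)+\beta_2(y)=\delta$.

We count each exact arithmetic operation, comparison, square root or rounding as one operation. Steps 1–3 already use all of these.

**Theorem 1.** *Assume that either*

*(a) the plain costs are used and $\omega\ge1$, or*

*(b) the published costs are used and $\omega\ge2$.*

*Then Algorithm 1 returns $d$ and can be carried out in a constant number of operations. Moreover, $d\in\{\hat g,\hat g+1\}$.*

If $r_1,s_1>0$, the two costs coincide, and if $q(p_0)<0$, neither is used. In those situations (a) applies to the published algorithm as well. The proof occupies Sections 4.1–4.4.

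## 4 Results

### 4.1 The relaxed problem

**Lemma 1.** *The point $p^*$ minimizes $g$ on $F$.*

*Proof.* The set $F$ is compact, nonempty and contains $P\cup Q$. It suffices to show that a minimizer $p$ of $g$ on $F$ lies in $P\cup Q$. If $p_0\in C$, then $p=p_0\in Q$. Otherwise $p\ne p_0$. Since $g$ is convex, nonnegative and zero only at $p_0$, any small step from $p$ toward $p_0$ lowers $g$ and so must leave $F$. Hence $p\in C$.

Suppose $p\notin Q$. Then $p$ is interior to $B$, and $g$ is affine near $p$ with partial derivatives in $\{\pm\frac12,\pm1\}$. Its derivative along $C$ vanishes at $p$, so the tangent there has slope $\pm\frac12$, $\pm1$ or $\pm2$. A line of negative slope through $p$ strictly separates the ends of the diagonal. Both ends lie in $E$, so such a line cannot be tangent to $E$. Therefore $p\in P$. ∎

### 4.2 Reachable rectangles

For real $i,j\ge0$, let

$$K(i,j)=\{(x,y)\in B:\ g_1(x)\le i,\ g_2(y)\le j\}.$$

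This is a rectangle, possibly degenerate. Its horizontal range is

$$x_0-\min\{2i,\ i+r_0,\ 2r_0+r_1\}\ \le\ x\ \le\ x_0+\min\{2i,\ i+r_2,\ 2r_2+r_1\},\tag{1}$$

and its vertical range is analogous. The endpoints in (1) are integers when $i$ is an integer. They are affine in $i$ between consecutive integers, since their only breaks are at $r_0$, $r_0+r_1$, $r_2$ and $r_2+r_1$.

**Lemma 2.** *For integers $i,j\ge0$, the points reachable by changing at most $i$ cases and at most $j$ controls are exactly the lattice points of $K(i,j)$.*

*Proof.* There are $r_0$ cases with two major alleles to lose and $r_1$ cases with one. Taking the former first shows that the largest possible decrease in $x$ is $\min\{2i,i+r_0,2r_0+r_1\}$. Changing those alleles one at a time gives every smaller decrease. Increases are symmetric, and the controls are handled independently in the same way. ∎

### 4.3 Four test points

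Let $K\subseteq B$ be an axis-parallel rectangle with integer corners. The line through each side of $K$ meets the diagonal in one point. On each side, choose a lattice point nearest to that intersection. We call these the four *test points* of $K$. Each is found by one rounding and two comparisons.

**Lemma 3.** *Suppose $K$ meets $E$.*

*(i) If $\omega\ge1$, then some test point of $K$ lies in $E$.*

*(ii) If $\omega\ge2$, then $K\cap E$ contains a lattice point that is even in each coordinate in which all corners of $K$ are even.*

*Proof.* The convex set $E$ contains the origin, which is not interior to $K$, so $E$ meets a side of $K$. By the symmetry between cases and controls, assume that this side is horizontal, at height $y$. Its line meets the diagonal at $(\xi,y)\in E$, where $\xi=Ry/S$.

Take $h=2$ if we are proving (ii) and the corners have even $x$-coordinates, and take $h=1$ otherwise. Let $(x,y)$ be any point of the side nearest to $(\xi,y)$ subject to $x\in h\mathbb Z$. Since $y$ is a corner coordinate, both claims follow if $(x,y)\in E$.

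If $(\xi,y)$ is not on the side, then $(x,y)$ is the nearer endpoint. It lies between $(\xi,y)$ and another point of $E$, so it belongs to $E$.

Otherwise, $x$ is a nearest multiple of $h$ to $\xi$. Since $0$ and $2R$ are multiples of $h$, we have $|x-\xi|\le\min\{h/2,\ \xi,\ 2R-\xi\}$. Multiplying by $S$ gives

$$|Sx-Ry|\le \frac{hS}{2},\qquad |Sx-Ry|\le R\min\{y,2S-y\}\le R\min\{n,2N-n\}.$$

Now multiply these two bounds and use $\max\{n,2N-n\}\ge N$:

$$2N(Sx-Ry)^2\le hRS\,N\min\{n,2N-n\}\le hRS\,n(2N-n).$$

As $h\le\omega$, we get $q(x,y)\le0$. ∎

### 4.4 Proof of Theorem 1

The sets $P$ and $Q$ come from intersecting $C$ with at most 13 lines: the ten in step 2, and $\partial_xq+m\,\partial_yq=0$ for $m=\frac12,1,2$. Steps 1–4 therefore take a constant number of operations. If $q(p_0)=0$, then $d=\hat g=0$, and $p_0$ itself passes the test at $\delta=0$. So assume $q(p_0)\ne0$.

Since $g\le i+j$ on $K(i,j)$, Lemmas 1 and 2 give $d\ge\hat g$. Put

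$$K_t=K(t,\hat g-t)\quad(0\le t\le\hat g),\qquad a=g_1(x^*).$$

Then $0\le a\le\hat g$ and $p^*\in K_a$. We show that the two rectangles $K_{\lfloor a\rfloor}$ and $K_{\lceil a\rceil}$ determine $d$.

**Non-significant SNPs: $q(p_0)<0$.** Because $\hat g$ is an integer, each corner of $K_t$ moves affinely for $\lfloor a\rfloor\le t\le\lceil a\rceil$. Thus $p^*$ lies in the convex hull of the corners of the two rectangles. Since $q$ is convex and $q(p^*)=0$, one of those corners has $q\ge0$. By Lemma 2 it is reachable with at most $\hat g$ changes. Hence $d=\hat g$, which is what step 4 returns.

**Significant SNPs: $q(p_0)>0$.** Now $F=E\cap B$. By Lemmas 2 and 3(i), $d$ is the least sum $i+j$ of nonnegative integers for which $K(i,j)$ meets $E$. In particular,

$$d\le\lceil g_1(x^*)\rceil+\lceil g_2(y^*)\rceil\le\hat g+1,$$

and $d=\hat g$ exactly when the set

$$T=\{t\in[0,\hat g]:\ K_t\text{ meets }E\}$$

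contains an integer. This set is the projection onto the $t$-axis of the convex set

$$\{(x,y,t):\ (x,y)\in F,\ \ g_1(x)\le t\le\hat g-g_2(y)\}.$$

So $T$ is an interval containing $a$, and it contains an integer exactly when it contains $\lfloor a\rfloor$ or $\lceil a\rceil$. Lemma 3(i) now gives

$$d=\begin{cases}\hat g&\text{if }q\le0\text{ at a test point of }K_{\lfloor a\rfloor}\text{ or }K_{\lceil a\rceil},\\ \hat g+1&\text{otherwise.}\end{cases}\tag{2}$$

It remains to match this with step 5. For the plain costs, Lemma 2 says that the minimum of $\beta_1+\beta_2$ over the lattice points of $F$ is $d$.

The published costs are no smaller, and for $\omega\ge2$ they have the same minimum. Indeed, take integers $i,j\ge0$ with $i+j=d$ such that $K(i,j)$ meets $E$. If $r_1=0$, the endpoints in (1) are $2r_0-2\min\{i,r_0\}$ and $2r_0+2\min\{i,r_2\}$, which are even. The same holds vertically if $s_1=0$. Lemma 3(ii) therefore supplies a feasible lattice point of $K(i,j)$ at which neither parity term applies.

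Under either hypothesis, then, the test in step 5 fails for $\delta<d$ and succeeds for $\delta=d$, so the algorithm returns $d$. By (2), its first test takes eight evaluations of $q$. Its second test, if reached, always succeeds and needs no computation. ∎

### 4.5 Sharpness

**The published costs need $\omega\ge2$.** Fix $1<\omega<2$. Take $(r_0,r_1,r_2)=(1,0,0)$ and $(s_0,s_1,s_2)=(0,S,0)$ with $S\ge2$, so that $p_0=(2,S)$. The published costs are

$$\beta_1(2)=0,\qquad\beta_1(1)=2,\qquad\beta_1(0)=1,\qquad\beta_2(y)=|y-S|.$$

Exactly four lattice points of $B$ have cost at most 1. Their statistics are

$$Y(2,S)=Y(0,S)=\frac{2(S+1)}{S+2},\qquad Y(2,S-1)=\frac{2(S+1)}{S},\qquad Y(2,S+1)=\frac{2(S^2-1)}{S(S+3)}.$$

For large $S$, all four exceed $\omega$, and the published hypothesis $\omega\ge2N/(2N-1)$ holds. Making the single case heterozygous gives $Y(1,S)=0$, so $d=1$. However, the point $(1,S)$ has published cost 2, and the algorithm returns 2. A concrete instance is $S=10$, $\omega=3/2$.

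**The value $\hat g+1$ occurs.** Take $(r_0,r_1,r_2)=(2,0,0)$, $(s_0,s_1,s_2)=(0,0,2)$ and $\omega=5/2$, so that $p_0=(4,0)$ and $Y(p_0)=8$. Since $Y(3,1)=2$ and $g(3,1)=1$, we have $\hat g=1$. One change reaches only $(3,0)$, $(2,0)$, $(4,1)$ and $(4,2)$, and $Y\ge8/3$ at each. Hence $d=2$.

### 4.6 Monomorphic tables

One may prefer to set $Y=0$ at the ends of the diagonal, so that a table containing only one allele is never significant. This matters only when $Y(p_0)<\omega$, where the feasible set becomes $F'=\{p\in B:Y(p)\ge\omega\}$. In that case, delete the two ends from $P\cup Q$ and return $\hat g$, or $\infty$ if no candidate remains.

The same proof applies. The bound $|Sx-Ry|\le N\min\{n,2N-n\}$ shows that the extended $Y$ is continuous on $B$. Thus $F'$ is compact, and if it is nonempty, the proof of Lemma 1 places its minimizers among the remaining candidates. In the non-significant case of Section 4.4, either some corner has $q>0$, or all the corners lie in $E$. In the latter event $p^*$, being an extreme point of $E$, is itself a corner. Either way some corner lies in $F'$, so the distance is $\hat g$.

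## 5 Conclusion

For thresholds $\omega\ge1$, the exact neighbor distance of the allelic test requires at most 13 line–ellipse intersections and eight further sign tests. Rounding the split of the budget between cases and controls removes the search over cost levels from both the proof and the computation. An implementation can replace step 5 of Algorithm 1 by formula (2), which also removes the error caused by the parity term.
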